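# The Optimal Type II Error Rate of No-Cointegration Tests That Rely Only on a Functional Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance ratio no-cointegration test keeps its asymptotic level along every sequence of stationary error processes that obeys a functional central limit theorem. This paper determines what that property costs. Under i.i.d. Gaussian errors and the local alternative $\rho=1+c/T$, $c\le-1$, every test with this property has asymptotic type II error at least $e^{-K|c|}$, for a constant $K$ that depends on the test. The error of the MSB test decays exponentially in $c^2$. The variance ratio test attains the linear order, so only its constant can be improved. For zero long-run correlation between errors and regressors, we compute that constant. We also compute the best constant among invariant tests that tolerate an arbitrary transitory component of a given size. If the functional central limit theorem is assumed in the Hölder norm of order $\gamma<1/2$, the optimal exponent has order $|c|^{1/(1-\gamma)}$.

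**Keywords:** Error exponents, Local asymptotic power, Robustness, Self-normalization

## 1 Introduction

A test for the null hypothesis of no cointegration has to deal with unknown short-run dynamics. The ADF and $\widehat Z_\alpha$ tests (Phillips and Ouliaris, 1990) and the MSB test (Perron and Ng, 1996; Pesavento, 2007) estimate these dynamics. Reichold (2022) avoids this step by applying the variance ratio of Breitung (2002) to regression residuals. The resulting test is less prone to size distortions, but its local asymptotic power is much lower. That paper views the statistic as a self-normalized MSB statistic and suggests that the fractional family of Nielsen (2009) might recover some of the loss. This raises the question of how much can be recovered without giving up robustness.

The closest earlier work is due to Müller, whose notion of robustness we adopt: a test should keep its level whenever a functional central limit theorem (FCLT) holds. Müller (2007) shows that consistent equivariant long-run variance estimators break down in such a class of models. Müller (2008) shows that consistent robust unit root tests nevertheless exist. Müller (2011) bounds the power of robust tests by the power envelope of the limiting problem. In our setting, the limiting problem reveals the long-run covariance matrix through quadratic variation. Its envelope therefore lies above the power of the MSB test and cannot explain the gap.

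Other work treats particular tests or models. Hosseinkouchack (2014) studies the local power of Breitung's univariate test. Wardak and Karmakar (2026) show that a nearly noninvertible moving average component with known covariance leaves the univariate Gaussian envelope with a linear trend unchanged. We know of no earlier quantitative bound that separates all robust tests from the MSB test.

This paper provides such a bound. In the spirit of Hodges and Lehmann (1956), we fix the level and ask how fast the type II error vanishes, here as $c\to-\infty$ in $\rho=1+c/T$. Under i.i.d. Gaussian errors, no robust test has an error exponent that grows faster than linearly in $|c|$. This holds for every function of the data, including system-based tests. The exponent of the MSB test is quadratic. The variance ratio test attains the linear order for every value of the long-run correlation. No robust modification of it can therefore improve more than the constant.

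We then determine how far the constant can be improved when the long-run correlation is zero. Suppose that a test is invariant to the regression coefficients and must tolerate an arbitrary transitory component of relative size $\eta$. For $\eta\le s_\alpha$, where $s_\alpha$ is a tabulated null quantile, the supremum of attainable constants is $(s_\alpha/\eta-1)/2$. It is approached by the ratio of between-block to total variance of the residuals. For $\eta>s_\alpha$, power does not even tend to one. Finally, strengthening the FCLT to a Hölder norm produces every order between $|c|$ and $c^2$.

Section 2 sets out the model, and Section 3 states the results. Section 4 evaluates the constants, and Section 5 concludes. The Appendix contains the proofs.

We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and for the operator norm, $\langle\cdot,\cdot\rangle$ for the inner product, $|\cdot|$ for the Euclidean norm and $\Rightarrow$ for weak convergence.

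## 2 The Model and Assumptions

As in Reichold (2022), the observations for $t=1,\dots,T$ satisfy

$$x_t=\mu+x_{t-1}+v_t,\qquad y_t=d_t'\tau+x_t'\beta+u_t,\qquad u_t=\rho u_{t-1}+\xi_t. \tag{2.1}$$

Here $y_t$ is scalar, $x_t$ has fixed dimension $m\ge1$, $u_0=0$ and $x_0$ is nonrandom. The null hypothesis is $\rho=1$. All results hold in each of three deterministic specifications:

- D0: $d_t$ is absent and $x_0=\mu=0$.
- D1: $d_t=1$ and $\mu=0$.
- D2: $d_t=[1,t]'$.

The parameters $x_0,\mu,\tau,\beta$ are arbitrary but fixed.

**Assumption 1.** The process $w_t=[\xi_t,v_t']'$ is strictly stationary and ergodic. It has mean zero, a finite positive definite covariance matrix and a continuous spectral density $f$ with $\Omega:=2\pi f(0)>0$. Moreover, $T^{-1/2}\sum_{t\le rT}w_t\Rightarrow\Omega^{1/2}\mathbf W(r)$, where $\mathbf W=[W,V']'$ is a $(1+m)$-dimensional standard Brownian motion.

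We partition $\Omega$ like $w_t$ and use its block upper triangular square root. Define

$$\Omega_{\xi\cdot v}:=\Omega_{\xi\xi}-\Omega_{\xi v}\Omega_{vv}^{-1}\Omega_{v\xi},\qquad R^2:=1-\frac{\Omega_{\xi\cdot v}}{\Omega_{\xi\xi}},\qquad \delta:=\Omega_{\xi\cdot v}^{-1/2}\Omega_{vv}^{-1/2}\Omega_{v\xi}.$$

Then $1+|\delta|^2=1/(1-R^2)$.

Assumption 1 is the assumption of Reichold (2022). Size distortions concern the lack of uniformity over error processes, so we also need a version for sequences of processes.

**Assumption 2.** For each $T$, the errors $\{w_{t,T}\}_{t\in\mathbb Z}$ satisfy Assumption 1 with long-run covariance matrix $\Omega_T$. Let $\mathbf W_T$ linearly interpolate the values $\mathbf W_T(t/T)=T^{-1/2}\Omega_T^{-1/2}\sum_{s=1}^tw_{s,T}$, $t=0,\dots,T$. Then $\mathbf W_T\Rightarrow\mathbf W$ in the uniform norm.

A test $\varphi$ is a sequence of measurable functions $\varphi_T\in[0,1]$ of $(y_t,x_t)_{t\le T}$, giving the probability of rejection. We call it **robust at level $\alpha$** if $\limsup_T\mathbb E\varphi_T\le\alpha$ whenever $\rho=1$ and Assumption 2 holds. Throughout, $0<\alpha<1$.

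Robustness requires uniform validity only where the FCLT itself holds uniformly. Without some such restriction, nontrivial power is impossible (cf. Faust, 1996).

We measure power under i.i.d. $N(0,\Omega)$ errors and $\rho=1+c/T$, through the asymptotic type II error

$$\operatorname{err}_\varphi(c):=\liminf_{T\to\infty}\mathbb E(1-\varphi_T). \tag{2.2}$$

All upper bounds below also hold with $\limsup$ in (2.2).

## 3 Asymptotic Theory

### 3.1 Variance Ratio Tests

Let $\widehat u_t$ be the OLS residuals from regressing $y_t$ on $d_t$ and $x_t$, and set $\widehat u(r):=\widehat u_{\lceil rT\rceil}$. Let $D(r)$ be absent, $1$ or $[1,r]'$ in cases D0, D1 and D2. In $L^2[0,1]$, let $\Pi$ project onto the orthogonal complement of the components of $D$. Let $M$ project onto the orthogonal complement of the components of $D$ and $V$.

Under Assumption 1 and $\rho=1+c/T$, $c\le0$,

$$T^{-1/2}\widehat u\Rightarrow\Omega_{\xi\cdot v}^{1/2}MJ,\qquad J(r):=\int_0^re^{c(r-s)}\,d\big(W(s)+\delta'V(s)\big), \tag{3.1}$$

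where $\Omega_{\xi\cdot v}^{1/2}J$ is the weak limit of $T^{-1/2}u_{\lfloor rT\rfloor}$. See Perron and Rodríguez (2016, Lemma 5.1) and Reichold (2022, proof of Proposition 3).

For a compact operator $A$ on $L^2[0,1]$, define

$$\mathrm{VR}_A:=\frac{\|A\widehat u\|^2}{\|\widehat u\|^2},\qquad\lambda_A:=\|A\Pi\|^2. \tag{3.2}$$

The associated test rejects if $\widehat u\neq0$ and $\mathrm{VR}_A<q$, where $q>0$. Three choices of $A$ are of interest:

- The integration operator $(Sf)(r)=\int_0^rf(s)ds$ gives the statistic of Reichold (2022), up to an error of order $T^{-1}$.
- Fractional integration of any positive order gives a residuals-based version of the statistic of Nielsen (2009).
- The projection $B_N$ that averages over each of $N$ equal subintervals gives the ratio of between-block to total variance.

By (3.1), $\mathrm{VR}_A\Rightarrow\|AMJ\|^2/\|MJ\|^2$. The proof of Proposition 3 shows that this limit has no atom at $q$. Under the null hypothesis, $\mathrm{VR}_A$ is unchanged when the errors are multiplied by $\Omega_T^{-1/2}$. The continuous mapping theorem thus gives the same null limit under Assumption 2. Hence the test is robust at level $\alpha$ if $q$ is at most the $\alpha$-quantile of that limit.

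### 3.2 A Lower Bound for All Robust Tests

**Proposition 1.** *Let $\varphi$ be robust at some level $\alpha<1$, and let the errors be i.i.d. $N(0,\Omega)$ with $\Omega>0$. There are finite constants $K$ and $T_0$, depending on $\varphi$ and the fixed parameters, such that*

$$\mathbb E(1-\varphi_T)\ge\exp\{-KT(1-\rho)\}$$

*for all $T\ge T_0$ and all $-1<\rho\le1-1/T$. In particular, $\operatorname{err}_\varphi(c)\ge e^{-K|c|}$ for all $c\le-1$.*

The idea is as follows. A robust test must accept most paths that stay within a small fraction $\epsilon$ of a Brownian motion of scale $\sigma$, however small $\sigma$ is. Under the alternative, such paths have probability of order $\exp\{-C[c^2\sigma^2+(\epsilon\sigma)^{-2}]\}$. The first term is the cost of resisting mean reversion. The second is the cost of tracking the Brownian motion. The choice $\sigma^2=1/|c|$ makes both terms linear in $|c|$.

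The MSB test is not subject to this bound. By Pesavento (2007, Theorem 1), its statistic satisfies

$$\mathrm{MSB}\Rightarrow\frac{\|MJ\|}{(1+|\delta-\widehat b|^2)^{1/2}}, \tag{3.3}$$

where $\widehat b$ is the coefficient of $V$ in the projection of $J$ on $D$ and $V$. For i.i.d. errors, (3.3) holds with zero lags, for example.

**Proposition 2.** *Let the MSB test reject when $\mathrm{MSB}<q$, with $q>0$ and a lag order for which (3.3) holds. Then, for all $c<0$,*

$$\operatorname{err}_{\mathrm{MSB}}(c)\le\exp\left\{\frac{|c|}{4}-\frac{(1-R^2)q^2c^2}{4}\right\}.$$

To bring the type II error down to a small value $\epsilon$, the MSB test thus needs $|c|$ of order at most $\sqrt{\log(1/\epsilon)}$. Every robust test needs order at least $\log(1/\epsilon)$. In this sense, the efficiency of any robust test relative to the MSB test tends to zero as the required power tends to one.

**Remark 1.** The two propositions imply that the MSB test is not robust at any level below one. The uniformity in Assumption 2 is essential for Proposition 1, which says nothing about tests that are valid only for each fixed error process. We do not claim a quadratic exponent for the ADF and $\widehat Z_\alpha$ tests, whose limits also involve the endpoints of the residual process.

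**Remark 2.** The null sequence in the proof of Proposition 1 may have $\Omega_{\xi\xi,T}\to0$. If the test is unaffected by rescaling $u_t$, as all the usual tests are, the sequence can be rescaled so that $\Omega_T$ has a positive definite limit.

### 3.3 Local Asymptotic Power of Variance Ratio Tests

The next result shows that the order in Proposition 1 is attained.

**Proposition 3.** *Let $A$ be compact, and let $\varphi$ reject when $\mathrm{VR}_A<q$, where $0<q<\lambda_A$.*

*(a) There are constants $C,k>0$, not depending on $\Omega$, such that $\operatorname{err}_\varphi(c)\le Ce^{-k|c|}$ for all $c\le0$.*

*(b) If $R^2=0$, then*

$$\lim_{c\to-\infty}\frac{-\log\operatorname{err}_\varphi(c)}{|c|}=\frac12\left[\Big(1-\frac q{\lambda_A}\Big)^{-1/2}-1\right]. \tag{3.4}$$

*Both parts remain true if the Gaussian errors in (2.2) are replaced by any errors satisfying Assumption 1.*

The variance ratio test therefore has the best order of decay available to a robust test. Passing to Nielsen's family changes only the ratio $q/\lambda_A$ in (3.4). The number of regressors enters (3.4) only through the critical value.

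### 3.4 The Best Constant for a Given Degree of Robustness

To compare constants across tests, we quantify robustness by a contamination neighborhood of the Gaussian random walk. Fix $\eta>0$ and consider null sequences with

$$u_t=\sigma_T(z_t+e_{t,T}),\qquad T^{-2}\sum_{t=1}^Te_{t,T}^2\le\eta^2+o_{\mathbb P}(1). \tag{3.5}$$

Here $v_t$ is i.i.d. Gaussian, $z_t$ is a random walk with standard normal increments independent of $\{v_t\}$, and $\sigma_T>0$ is nonrandom. The transitory component $e_{t,T}$ is otherwise arbitrary. It need not be stationary and may depend on $\{z_t,v_t\}$.

A test **tolerates $\eta$** if $\limsup_T\mathbb E\varphi_T\le\alpha$ along every such sequence. It is **invariant** if adding a linear combination of $d_t$ and $x_t$ to $y_t$ does not change it.

Let $s_\alpha$ be the $\alpha$-quantile of $\|MW\|$. It is unique, because $\|MW\|$ has support $[0,\infty)$.

**Proposition 4.** *Let $R^2=0$.*

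*(a) If $\eta\le s_\alpha$, every invariant test that tolerates $\eta$ satisfies*

$$\limsup_{c\to-\infty}\frac{-\log\operatorname{err}_\varphi(c)}{|c|}\le k^*(\eta):=\frac12\Big(\frac{s_\alpha}\eta-1\Big).$$

*(b) Let $0<k<k^*(\eta)$. For every sufficiently large fixed $N$, the test that rejects when*

$$\mathrm{VR}_{B_N}<1-(1+2k)^{-2}$$

*is invariant, tolerates $\eta$ and is robust at level $\alpha$. It satisfies $-\log\operatorname{err}_\varphi(c)/|c|\to k$ as $c\to-\infty$.*

*(c) If $\eta>s_\alpha$, every invariant test that tolerates $\eta$ satisfies*

$$\liminf_{c\to-\infty}\operatorname{err}_\varphi(c)\ge\mathbb P(\|MW\|<\eta)-\alpha>0.$$

Thus $k^*(\eta)$ is the exact supremum of the attainable constants, and tests of the form (3.2) approach it. Since $k^*(\eta)\to\infty$ as $\eta\to0$, the constant $K$ in Proposition 1 must depend on the test.

### 3.5 Stronger Functional Central Limit Theorems

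For $0\le\gamma<1/2$, let

$$\|f\|_\gamma:=|f(0)|+\sup_{r\ne s}\frac{|f(r)-f(s)|}{|r-s|^\gamma}.$$

Call a test **$\gamma$-robust** if it keeps its level along those sequences in Assumption 2 for which $\mathbf W_T\Rightarrow\mathbf W$ holds in this norm. The underlying space is the closure of the Lipschitz functions. For $\gamma=0$ this is robustness, and for $\gamma>0$ it is a weaker requirement.

Let $\mathbf z$ linearly interpolate the values $\mathbf z(t/T)=[y_t,x_t']'$, $t=1,\dots,T$, with the first segment extended to $r=0$. Define

$$\mathrm{HR}_\gamma:=\min_{|a|=1}\frac{\|S\Pi a'\mathbf z\|}{\|\Pi a'\mathbf z\|_\gamma},$$

where $0/0:=\infty$.

**Proposition 5.** *Let $0<\gamma<1/2$ and $\Omega>0$.*

*(a) If $\varphi$ is $\gamma$-robust at some level $\alpha<1$, there is a finite $K$ such that $\operatorname{err}_\varphi(c)\ge\exp\{-K|c|^{1/(1-\gamma)}\}$ for all $c\le-1$.*

*(b) For every $\alpha$ there is a $q>0$ such that the test rejecting when $\mathrm{HR}_\gamma<q$ is $\gamma$-robust at level $\alpha$. For some $C,k>0$, it satisfies $\operatorname{err}_\varphi(c)\le C\exp\{-k|c|^{1/(1-\gamma)}\}$ for all $c\le-1$.*

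The optimal order is thus determined by the norm in which the FCLT is assumed. It approaches $c^2$ as $\gamma\uparrow1/2$.

## 4 Numerical Illustration

Table 1 evaluates the constants for $m=1$, $R^2=0$ and $\alpha=0.05$. It uses published critical values and no new simulations.

The values of $q$ are from Reichold (2022, Table A.2). The values of $\lambda_S$ are the constants in Wirtinger's inequalities for $g=S\Pi f$. This function satisfies $g(0)=0$ in case D0, also $g(1)=0$ in case D1, and also $\int_0^1g=0$ in case D2. The $\widehat P_u$ statistic of Phillips and Ouliaris (1990) has null limit $\|MW\|^{-2}$, so $s_\alpha$ is the inverse square root of its critical value.

**Table 1.** Error exponents per unit of $|c|$.

| Case | $q$ | $\lambda_S$ | Variance ratio test, (3.4) | $s_\alpha$ | $k^*(0.1)$ |
|---|---|---|---|---|---|
| D0 | 0.00908 | $4/\pi^2$ | 0.0057 | 0.196 | 0.48 |
| D1 | 0.00579 | $1/\pi^2$ | 0.0149 | 0.172 | 0.36 |
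| D2 | 0.00259 | $1/(4\pi^2)$ | 0.0277 | 0.143 | 0.22 |

The constant of the variance ratio test is far from optimal. In case D1, a block test can tolerate $\eta=0.1$ and still have an exponent more than twenty times as large. This comparison concerns the limit $c\to-\infty$ and does not rank the tests at moderate $c$.

To interpret $\eta$, take $\xi_t=\varepsilon_t-\theta\varepsilon_{t-1}$ with $\varepsilon_0=0$. Then $e_{t,T}=\theta\varepsilon_t/(1-\theta)$, which has size $\eta\approx\theta/((1-\theta)\sqrt T)$. At $T=100$, the values $\theta=0.3$, $0.6$ and $0.9$ used by Reichold (2022) give $\eta\approx0.04$, $0.15$ and $0.9$. The second is close to the threshold $s_\alpha$, and the third is far above it. Note that (3.5) contains all transitory components of these sizes, and not only moving averages.

## 5 Summary and Conclusion

A test that keeps its level whenever the FCLT holds has, under Gaussian local alternatives, an error exponent at most linear in $|c|$. The variance ratio test attains this order, while the MSB test has a quadratic exponent and is not robust. The gap in order is therefore a necessary cost of robustness. The constant can be improved, and for $R^2=0$ Proposition 4 gives the exact limit of that improvement among invariant tests.

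Two questions remain open. We have not determined the exact constants for $R^2>0$. We also have not studied how to choose the number of blocks at moderate $c$ and $T$.

## Appendix: Proofs

Constants $C$ may change from line to line. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $H:=I-M$. For $n>0$, $J_n$ denotes an Ornstein–Uhlenbeck process with drift $-nJ_n$, unit diffusion coefficient and $J_n(0)=0$. Its covariance operator is $\Sigma_n$. The process $J$ in (3.1) has the law of $(1-R^2)^{-1/2}J_{|c|}$.

The first lemma collects standard Gaussian bounds.

**Lemma A.1.**

*(a) Let $X$ be a centered Gaussian element of $L^2[0,1]$ whose covariance operator has trace at most $t$ and norm at most $\lambda$. Then $\mathbb P(\|X\|^2\ge z)\le\exp\{(2t-z)/(4\lambda)\}$.*

*(b) $\|\Sigma_n\|\le n^{-2}$ and $\operatorname{tr}\Sigma_n\le1/(2n)$. The density of $J_n$ with respect to Wiener measure is at most $e^{n/2}$.*

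*(c) For $\omega\ge1$, $\ \mathbb E\exp\{-(\omega^2-1)n^2\|J_n\|^2/2\}\le\sqrt2\,e^{-(\omega-1)n/2}$.*

**Proof.** (a) If $\lambda_i$ are the eigenvalues of the covariance operator, then

$$\mathbb Ee^{\|X\|^2/(4\lambda)}=\prod_i\big(1-\lambda_i/(2\lambda)\big)^{-1/2}\le e^{t/(2\lambda)}.$$

Apply Markov's inequality.

(b) We have $\Sigma_n=LL^*$, where $L$ is convolution with $e^{-nr}$, and $\|L\|\le1/n$ by Young's inequality. The trace bound follows from $\operatorname{Var}J_n(r)\le1/(2n)$. By Girsanov's theorem, the density at a path $f$ is $\exp\{-n(f(1)^2-1)/2-n^2\|f\|^2/2\}$.

(c) Changing measure from $J_n$ to $J_{\omega n}$ with these densities shows that the expectation equals

$$e^{-(\omega-1)n/2}\,\mathbb E\exp\{(\omega-1)nJ_{\omega n}(1)^2/2\}.$$

The last factor is at most $\sqrt2$, because $\operatorname{Var}J_{\omega n}(1)\le1/(2\omega n)$. $\square$

The second lemma bounds the cost of making one Brownian motion track another of a different scale. It is an estimate for randomly centered small balls (cf. Dereich and Lifshits, 2005). We prove it through the Schauder expansion, as is usual for Hölder norms (cf. Baldi and Roynette, 1992).

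**Lemma A.2.** *Let $0\le\gamma<1/2$, $p:=2/(1-2\gamma)$ and $\delta\in\mathbb R^m$. There is a constant $C$ with the following property. For all $\sigma,h\in(0,1]$ there is a continuous process $(U,V,Z)$ on $[0,1]$, starting at zero and with the same law as $-(U,V,Z)$, such that*

*(i) $[Z,V']'$ is a $(1+m)$-dimensional standard Brownian motion;*

*(ii) $\|U-\sigma Z\|_\gamma\le h$ almost surely;*

*(iii) the divergence of the law of $(U-\delta'V,V)$ from Wiener measure is at most $Ch^{-p}$.*

**Proof.** Let $\Lambda_{jk}$, $j\ge0$, be the integrated Haar functions, with the function $r\mapsto r$ included in level $j=0$. Level $j$ has at most $2^{j+1}$ elements. A series in the $\Lambda_{jk}$ with independent standard normal coefficients is a Brownian motion. The tent functions of level $j$ have disjoint interiors of their supports, height $2^{-j/2-1}$ and slopes $\pm2^{j/2}$. Hence

$$\Big\|\sum_ke_k\Lambda_{jk}\Big\|_\gamma\le2\cdot2^{-j/p}\max_k|e_k|. \tag{A.1}$$

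Take $(Z,V)$ as in (i), and let $g_{jk}$ be the coefficients of $\sigma Z-\delta'V$. They are centered normal with variance at most $1+|\delta|^2$. For an integer $L\ge0$, put

$$a_j:=2^{j-L}\quad(j\le L),\qquad a_j:=2^{(j-L)/(2p)}\quad(j>L).$$

Given $(Z,V)$, draw $\zeta_{jk}$ independently from the standard normal law conditioned on $|\zeta_{jk}-g_{jk}|\le a_j$. Set $U:=\delta'V+\sum_{j,k}\zeta_{jk}\Lambda_{jk}$. The construction is symmetric under a change of sign. By (A.1) and $p\ge2$,

$$\|U-\sigma Z\|_\gamma\le2\sum_ja_j2^{-j/p}\le C2^{-L/p}.$$

Choose the smallest $L$ for which the right side is at most $h$. Then (ii) holds and $2^L\le Ch^{-p}$.

By the chain rule and the data processing inequality, the divergence in (iii) is at most $\sum_j2^{j+1}\chi(a_j)$, where

$$\chi(a):=-\mathbb E\log\mathbb P(|\zeta-g|\le a\mid g),$$

$\zeta$ is standard normal and $g$ is an independent copy of $g_{jk}$.

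Let $\phi$ be the standard normal density. For $a\le1$, the conditional probability is at least $2a\phi(|g|+1)$, so $\chi(a)\le C+\log(1/a)$. For $a>1$, it is at least $\mathbb P(|\zeta|\le a/2)$ when $|g|\le a/2$, and it is always at least $2\phi(|g|+1)$. Thus

$$\chi(a)\le C\,\mathbb P(|\zeta|>a/2)+C\,\mathbb E\big[(1+g^2)1\{|g|>a/2\}\big]\le Ca^{-4p}.$$

The divergence is therefore at most

$$C\sum_{j\le L}2^j(1+L-j)+C\sum_{j>L}2^j2^{-2(j-L)}\le C2^L\le Ch^{-p}.\qquad\square$$

The third lemma supplies the change of measure for the exact constants. It combines a shift with the change of drift familiar from large deviations of Gaussian quadratic forms (cf. Bryc and Dembo, 1997).

**Lemma A.3.** *Let $\omega\ge1$ and $b>0$. Let $g$ be a random $C^1$ function with $g(0)=0$, and let $\mathcal A$ be an event on which $\|g\|^2\le b$. Suppose that $(g,V,\mathcal A)$ does not depend on $n$. Let $J_n$ and $Y:=J_{\omega n}$ each be independent of $(g,V,\mathcal A)$, and set $X:=Y+n^{-1/2}g$. Then the following hold as $n\to\infty$.*

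*(a) In probability, $n\|Y\|^2\to1/(2\omega)$. Also, $\sqrt n\|GY\|\to0$ in probability for every compact operator $G$, possibly random, that is independent of $Y$ and does not depend on $n$.*

*(b) For each $\epsilon>0$ there is a sequence $\Delta_n\to0$ such that, for every measurable $\psi$ with values in $[0,1]$,*

$$\mathbb E\psi(J_n,V)\ge\exp\left\{-n\Big[\frac{(\omega-1)^2}{4\omega}+\frac b2+\epsilon\Big]\right\}\Big(\mathbb E[\psi(X,V)1_{\mathcal A}]-\Delta_n\Big).$$

**Proof.** (a) The mean of $n\|Y\|^2$ tends to $1/(2\omega)$, and its variance is $2n^2\operatorname{tr}\Sigma_{\omega n}^2=O(1/n)$.

For the second claim, condition on $G$. Write $G=G_1+G_2$, where $G_1$ has finite rank and $\|G_2\|\le\epsilon$. Lemma A.1(b) gives $n\mathbb E\|G_1Y\|^2=O(1/n)$ and $n\mathbb E\|G_2Y\|^2\le\epsilon^2/2$. Let $\epsilon\downarrow0$.

(b) Let $\widetilde W$ be the Brownian motion driving $Y$. Then

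$$dX=(-nX+a)\,dr+d\widetilde W,\qquad a:=-(\omega-1)nY+n^{1/2}g+n^{-1/2}\dot g,$$

where $\dot g$ is the derivative of $g$. Given $(g,V,\mathcal A)$, the laws of $X$ and $J_n$ are equivalent. Their log likelihood ratio, evaluated at $X$, is

$$\ell_n=\int_0^1a\,d\widetilde W+\frac12\|a\|^2.$$

Part (a) gives $\|a\|^2/n\to(\omega-1)^2/(2\omega)+\|g\|^2$ in probability. The stochastic integral is $O_{\mathbb P}(\sqrt n)$.

Let $\Delta_n$ be the probability that $\mathcal A$ occurs and $\ell_n/n$ exceeds the expression in square brackets. Then $\Delta_n\to0$. The claim follows from $\mathbb E\psi(J_n,V)=\mathbb E[\psi(X,V)e^{-\ell_n}]$. $\square$

Both applications of Lemma A.3 use the identity

$$\frac{(\omega-1)^2}{4\omega}+\frac b2=\frac{\omega-1}2\qquad\text{for }b=\frac{\omega^2-1}{2\omega}. \tag{A.2}$$

**Proof of Proposition 1.** Let $0\le\gamma<1/2$ and $\kappa:=1/(1-\gamma)$. We prove that every $\gamma$-robust test satisfies

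$$\mathbb E(1-\varphi_T)\ge\exp\{-K(T(1-\rho))^\kappa\} \tag{A.3}$$

in the stated range of $T$ and $\rho$. The proposition is the case $\gamma=0$.

The data are a fixed function of $(u_t,v_t)_{t\le T}$. After rescaling $u_t$ and $v_t$, we may assume $\Omega_{\xi\cdot v}=1$ and $\Omega_{vv}=I_m$. Let $\mathsf P_\rho$ be the law of $(u_t,v_t)_{t\le T}$ under the Gaussian errors.

*Step 1: a stationary null process.* Fix $T$ and $0<h\le\sigma\le1$. Concatenate the increments of independent copies of the process in Lemma A.2, one for each interval $[i,i+1]$, $i\in\mathbb Z$. Move the time origin to $\nu/T$, where $\nu$ is independent and uniform on $\{0,\dots,T-1\}$. Subtract the value at the new origin and call the result $(\bar U,\bar V,\bar Z)$. Define

$$\xi_t:=\sqrt T\big(\bar U(\tfrac tT)-\bar U(\tfrac{t-1}T)\big),\qquad v_t:=\sqrt T\big(\bar V(\tfrac tT)-\bar V(\tfrac{t-1}T)\big).$$

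We verify Assumption 1. The sequence consists of i.i.d. blocks of length $T$ with a uniform random phase, so it is strictly stationary and ergodic. Second moments are finite by (ii). Given $\nu$, the mean is zero by symmetry. Autocovariances therefore vanish at lags of $T$ or more, and the spectral density is continuous.

Donsker's theorem for the block sums gives the FCLT, with long-run covariance matrix $\Omega_T=\operatorname{Cov}([U(1),V(1)']')$. Incomplete blocks are negligible because their maxima have finite second moments. Finally, (iii) implies that $w_t$ and $(U(1),V(1))$ have densities. Both covariance matrices are thus positive definite.

Let $\mathsf Q$ be the law of $(u_t,v_t)_{t\le T}$ under these errors and $\rho=1$.

*Step 2: its divergence from the alternative.* Put $\varepsilon_t:=u_t-u_{t-1}-\delta'v_t$. Given $\nu$, the sample $(\varepsilon_t,v_t)_{t\le T}$ is a function of two independent copies of $(U-\delta'V,V)$. If these copies were standard Brownian motions, the resulting law would be $\mathsf P_1$. By (iii), data processing and convexity,

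$$\mathrm{KL}(\mathsf Q\|\mathsf P_1)\le Ch^{-p}.$$

For every real $\rho$,

$$\log\frac{d\mathsf P_\rho}{d\mathsf P_1}=-(1-\rho)\sum_{t=1}^Tu_{t-1}\varepsilon_t-\frac{(1-\rho)^2}2\sum_{t=1}^Tu_{t-1}^2.$$

Adding this identity for $\rho$ and for $2-\rho$ removes the first sum. Hence

$$\mathrm{KL}(\mathsf Q\|\mathsf P_\rho)+\mathrm{KL}(\mathsf Q\|\mathsf P_{2-\rho})=2\,\mathrm{KL}(\mathsf Q\|\mathsf P_1)+(1-\rho)^2\sum_{t=1}^T\mathbb E_{\mathsf Q}u_{t-1}^2.$$

On $[0,1]$ we have $\|\bar U-\sigma\bar Z\|_\gamma\le2h$, so $\mathbb E_{\mathsf Q}u_t^2\le T(2\sigma^2+8h^2)\le10T\sigma^2$. Divergences are nonnegative. With $n:=T(1-\rho)$, we obtain

$$\mathrm{KL}(\mathsf Q\|\mathsf P_\rho)\le Ch^{-p}+10n^2\sigma^2. \tag{A.4}$$

*Step 3: the contradiction.* Suppose that (A.3) holds for no pair $(K,T_0)$. Then there are $T_1<T_2<\cdots$ and $\rho_j$, with $n_j:=T_j(1-\rho_j)\ge1$, at which the type II error is below $\exp\{-jn_j^\kappa\}$. At sample size $T_j$, use the process of Step 1 with

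$$\sigma_j:=n_j^{\kappa/2-1},\qquad h_j:=\sigma_j\,j^{-1/(2p)}.$$

At all other sample sizes, use i.i.d. standard normal errors.

On $[0,1]$, the process $(\bar U/\sigma_j,\bar V)$ differs from the standard Brownian motion $(\bar Z,\bar V)$ by at most $2j^{-1/(2p)}$ in $\|\cdot\|_\gamma$. Linear interpolation increases this distance by a factor of at most three. The interpolations of a Brownian path converge to it in $\|\cdot\|_\gamma$. By (ii), the covariance matrix of $(U(1)/\sigma_j,V(1))$ tends to the identity. Hence Assumption 2 holds, with convergence in $\|\cdot\|_\gamma$.

Since $\sigma_j^{-p}=n_j^2\sigma_j^2=n_j^\kappa$, the bound (A.4) is at most $C\sqrt j\,n_j^\kappa$. For any $\psi$ with values in $[0,1]$, data processing gives

$$\mathrm{KL}(\mathsf Q\|\mathsf P_\rho)\ge\mathbb E_{\mathsf Q}\psi\cdot\log\frac1{\mathbb E_{\mathsf P_\rho}\psi}-\log2.$$

With $\psi=1-\varphi_{T_j}$, this yields

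$$\mathbb E_{\mathsf Q}(1-\varphi_{T_j})\le\frac{C\sqrt j\,n_j^\kappa+\log2}{j\,n_j^\kappa}\to0.$$

The null rejection probability tends to one along $T_j$, which contradicts robustness. $\square$

**Proof of Proposition 2.** Let $n=|c|$. The limit in (3.3) is at most $\|J\|$. The asymptotic type II error is therefore at most $\mathbb P(\|J_n\|^2\ge(1-R^2)q^2)$. Apply Lemma A.1(a) with $t=1/(2n)$ and $\lambda=n^{-2}$. $\square$

**Proof of Proposition 3.** Let $n=|c|$ and $\Gamma:=M(A^*A-qI)M$. The operator $\Gamma$ is nonzero, because $A$ is compact, $q>0$ and $M$ has infinite rank. Given $V$, the process $J$ is Gaussian with an injective covariance operator. Thus $\langle J,\Gamma J\rangle$ is a nonconstant Gaussian polynomial of degree two and has no atoms, for any $c\le0$. By (3.1),

$$\operatorname{err}_\varphi(c)=\mathbb P(\langle J,\Gamma J\rangle\ge0).$$

This event does not depend on the scale of $J$, so we normalize $J$ to have the law of $J_n$.

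*Part (a).* The argument does not require $J$ and $V$ to be independent. Fix $\epsilon\in(0,1/2)$ and put

$$N:=\lfloor\epsilon^2n/48\rfloor,\qquad l:=\lfloor\epsilon^2N/(64m)\rfloor.$$

Let $F_N$ project onto the $2N$-dimensional space of functions that are affine on each of $N$ equal subintervals. Take $n$ so large that $l\ge16m$ and $\|A(I-F_N)\|\le\epsilon$. This is possible because $A$ is compact. We use four events.

1. $\|J\|^2\ge1/(6n)$. By Markov's inequality and Lemma A.1(c) with $\omega=2$, this fails with probability at most $\sqrt2e^{-n/4}$.

2. $\|F_NJ\|^2\le8N/n^2$. By Lemma A.1(a) with $t=2N/n^2$ and $\lambda=n^{-2}$, this fails with probability at most $e^{-N}$.

3. $\|(I-F_N)V_i\|^2\le1/N$ for $i=1,\dots,m$. We have $\|(I-F_N)V_i\|\le\|(I-B_N)V_i\|$. The covariance operator of $(I-B_N)V_i$ has trace $1/(6N)$ and, by Poincaré's inequality, norm at most $(\pi N)^{-2}$. The event fails with probability at most $me^{-N}$.

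4. $\|a'V+f\|^2\ge|a|^2/(64l)$ for all $a\in\mathbb R^m$ and all affine $f$. This fails with probability at most $e^{-l/32}$, as we now show.

The covariance operator of Brownian motion has eigenvalues $\pi^{-2}(i-1/2)^{-2}$. The span of its first $l+2$ eigenfunctions contains an $l$-dimensional subspace orthogonal to all affine functions. In an orthonormal basis of this subspace, the coordinates of $V$ form a matrix $\Psi^{1/2}G$. Here $\Psi\ge I_l/(16l^2)$, and $G$ is $l\times m$ with independent standard normal entries.

The smallest singular value of $G$ is below $\sqrt l-\sqrt m-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). For $t=\sqrt l/4$, it is thus at least $\sqrt l/2$ except with probability $e^{-l/32}$. This proves the bound for event 4.

Suppose that all four events occur. Events 1 and 2 give $\|F_NJ\|\le\epsilon\|J\|$. Since $I-F_N$ annihilates affine functions, events 3 and 4 give $\|(I-F_N)H\|^2\le64ml/N\le\epsilon^2$. Splitting $J=F_NJ+(I-F_N)J$ yields

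$$\|HJ\|\le2\epsilon\|J\|,\qquad\|AJ\|\le(\|A\|+1)\epsilon\|J\|.$$

Consequently,

$$\frac{\|AMJ\|}{\|MJ\|}\le\frac{(3\|A\|+1)\epsilon}{1-2\epsilon},$$

which is below $\sqrt q$ if $\epsilon$ is small enough. Both $N$ and $l$ grow linearly in $n$, so the four failure probabilities sum to at most $Ce^{-kn}$. Enlarging $C$ covers small $n$.

*Part (b), upper bound on the error.* Now $J$ is independent of $V$, and we condition on $V$. Since $M=\Pi M$, we have $\Gamma\le(\lambda_A-q)I$.

Fix $\epsilon\in(0,q)$. By compactness, $\|Af\|^2\le\epsilon\|f\|^2$ on a nonrandom subspace of finite codimension. Intersect this subspace with the range of $M$. Then $\langle f,\Gamma f\rangle\le-(q-\epsilon)\|f\|^2$ on a subspace of codimension at most $l_0$, where $l_0$ depends on neither $V$ nor $n$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_n$. By the Courant–Fischer theorem, $\Sigma_n^{1/2}\Gamma\Sigma_n^{1/2}$ has at most $l_0$ positive eigenvalues, each at most $(\lambda_A-q)/n^2$. Its $i$th most negative eigenvalue is at most $-(q-\epsilon)\lambda_{i+l_0}$. For $0<t<1/(\lambda_A-q)$, it follows that

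$$\begin{aligned}\mathbb P(\langle J,\Gamma J\rangle\ge0\mid V)&\le\mathbb E\big[e^{tn^2\langle J,\Gamma J\rangle/2}\mid V\big]\\&\le\big(1-t(\lambda_A-q)\big)^{-l_0/2}\prod_{i>l_0}\big(1+t(q-\epsilon)n^2\lambda_i\big)^{-1/2}\\&\le\Big(\frac{1+tq}{1-t(\lambda_A-q)}\Big)^{l_0/2}\,\mathbb Ee^{-t(q-\epsilon)n^2\|J\|^2/2}.\end{aligned}$$

The last step uses $n^2\lambda_i\le1$. By Lemma A.1(c), the lower limit of the ratio in (3.4) is at least $(\sqrt{1+t(q-\epsilon)}-1)/2$. Letting $t\uparrow1/(\lambda_A-q)$ and $\epsilon\downarrow0$ gives the right side of (3.4).

*Part (b), lower bound on the error.* Set $\omega:=(1-q/\lambda_A)^{-1/2}$ and take $b>(\omega^2-1)/(2\omega)$. Then $b(\lambda_A-q)>q/(2\omega)$.

Let $f_0=\Pi f_0$ be a unit vector with $\|Af_0\|^2=\lambda_A$. Choose $m$ continuous functions that vanish at zero, are orthogonal to $f_0$, and are linearly independent together with $D$. When $V$ equals this path, $Mf_0=f_0$. The operator $M$ is continuous in $V$ near this path, and Wiener measure has full support. Approximating $\sqrt b\,f_0$, we can therefore find a nonrandom $g\in C^1$ with $g(0)=0$ and $\|g\|^2=b$ such that

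$$\mathcal A:=\{\langle g,\Gamma g\rangle>q/(2\omega)\}$$

has positive probability.

Define $X$ as in Lemma A.3. The operator $\Gamma+qI$ is compact, so Lemma A.3(a) gives

$$n\langle X,\Gamma X\rangle\to\langle g,\Gamma g\rangle-\frac q{2\omega}$$

in probability. Thus $\mathbb P(\{\langle X,\Gamma X\rangle\ge0\}\cap\mathcal A)\to\mathbb P(\mathcal A)>0$. By Lemma A.3(b), the upper limit of the ratio in (3.4) is at most $(\omega-1)^2/(4\omega)+b/2$. Let $b\downarrow(\omega^2-1)/(2\omega)$ and use (A.2). $\square$

**Proof of Proposition 4.** We start with a construction used in parts (a) and (c). Let $c_j\to-\infty$ be arbitrary. Choose increasing sample sizes $T_j\ge c_j^2$ at which the type II error under $\rho_j=1+c_j/T_j$ is at most $\operatorname{err}_\varphi(c_j)+e^{-c_j^2}$. Drop the index $j$ and set $n:=-T\log\rho$. Then $n/|c|\to1$ and $n/T\to0$.

Since $R^2=0$, the sample under the alternative can be generated exactly as

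$$u_t=\varsigma\sqrt T\,J_n(t/T),\qquad\sum_{s\le t}v_s=\sqrt T\,\Omega_{vv}^{1/2}V(t/T),\qquad\varsigma^2:=\frac{2n\Omega_{\xi\xi}}{T(1-\rho^2)},$$

with $J_n$ independent of $V$. Write $1-\varphi_T=\psi(J_n,V)$.

Let $Z$ be a Brownian motion independent of $V$, and let $\mathcal A$ be a fixed event determined by $(Z,V)$. For a continuous process $X$ and a number $\sigma>0$, define

$$e:=(X/\sigma-MZ)1_{\mathcal A},\qquad u_t:=\varsigma\sigma\sqrt T\,(Z+e)(t/T).$$

On $\mathcal A$, we have $u_t=\varsigma\sqrt T(X+\sigma HZ)(t/T)$. The term $(HZ)(t/T)$ is a linear combination of $d_t$ and $x_t$. By invariance, $1-\varphi_T=\psi(X,V)$ on $\mathcal A$.

In both applications below, $X/\sigma-MZ$ is the sum of a fixed continuous random function and an $O(\sqrt n)$ multiple of an Ornstein–Uhlenbeck process. The increments of that process have variance at most the time lag. As $n/T\to0$, replacing $e$ by its step function changes it by $o_{\mathbb P}(1)$ in $L^2$. Hence (3.5) holds if $\|e\|^2\le\eta^2+o_{\mathbb P}(1)$, where we take $e=0$ at sample sizes other than $T_j$. In that case, tolerance of $\eta$ implies

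$$\liminf_{j\to\infty}\mathbb E[\psi(X,V)1_{\mathcal A}]\ge\mathbb P(\mathcal A)-\alpha. \tag{A.5}$$

*Part (a).* Fix $s>s_\alpha$ and set

$$\omega:=s/\eta>1,\qquad\theta:=1-\omega^{-2},\qquad\sigma_0^2:=\frac1{2\omega\theta\eta^2}.$$

Let $f$ be the projection of $MZ$ on the functions $\sin((i-\frac12)\pi r)$, $i\le N$. As $N\to\infty$, $\|\theta f-MZ\|\to\omega^{-2}\|MZ\|$ almost surely. We can therefore fix $N$ so that

$$\mathcal A:=\{\|MZ\|<s,\ \|\theta f-MZ\|\le\eta/\omega\}$$

has probability greater than $\alpha$.

Take $g:=\sigma_0\theta f$, define $X=Y+n^{-1/2}g$ as in Lemma A.3 with $Y$ independent of $(Z,V)$, and let $\sigma:=\sigma_0n^{-1/2}$. On $\mathcal A$, we have $e=\sqrt nY/\sigma_0+\theta f-MZ$. Lemma A.3(a) gives

$$\|e\|^2\le\frac1{2\omega\sigma_0^2}+\frac{\eta^2}{\omega^2}+o_{\mathbb P}(1)=\eta^2+o_{\mathbb P}(1).$$

Hence (A.5) holds with a positive right side. On $\mathcal A$, we also have $\|g\|^2\le\sigma_0^2\theta^2s^2=(\omega^2-1)/(2\omega)$. Lemma A.3(b) and (A.2) now yield

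$$\limsup_{j\to\infty}\frac{-\log\mathbb E\psi(J_n,V)}n\le\frac{\omega-1}2.$$

The term $e^{-c_j^2}$ is negligible on this scale. Letting $s\downarrow s_\alpha$ proves the claim.

*Part (b).* Let $a\ne0$ and $a+h\ne0$ be elements of $L^2[0,1]$. The sine of the angle between them is at most $\|h\|/\|a\|$. Decomposing $a+h$ into its projection on $a$ and the remainder gives

$$\frac{\|(I-B_N)(a+h)\|}{\|a+h\|}\le\frac{\|(I-B_N)a\|+\|h\|}{\|a\|}. \tag{A.6}$$

Put $\omega:=1+2k$, so that $\omega\eta<s_\alpha$. The test rejects exactly when $\|(I-B_N)\widehat u\|>\|\widehat u\|/\omega$.

Under (3.5), $\widehat u$ is proportional to $a+h$, where $a$ and $h$ are the residual step functions of $T^{-1/2}z_t$ and $T^{-1/2}e_{t,T}$. We have $a\Rightarrow MW$ and $\|h\|\le\eta+o_{\mathbb P}(1)$. By (A.6),

$$\limsup_T\mathbb E\varphi_T\le\mathbb P\big(\|MW\|\le\omega\eta+\omega\|(I-B_N)MW\|\big).$$

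As $N\to\infty$, the right side tends to $\mathbb P(\|MW\|\le\omega\eta)<\alpha$. The test thus tolerates $\eta$ for all large $N$. The same argument with $h=0$ gives robustness under Assumption 2.

For $N\ge3$, the range of $B_N$ contains a nonzero function orthogonal to $D$, so $\lambda_{B_N}=1$. Proposition 3(b) gives the exponent $(\omega-1)/2=k$.

*Part (c).* Take $X=J_n$ independent of $(Z,V)$, $\sigma=1$ and $\mathcal A=\{\|MZ\|<\eta\}$. Then $\|e\|\le\eta+\|J_n\|=\eta+o_{\mathbb P}(1)$. The claim follows from (A.5). $\square$

**Proof of Proposition 5.** Part (a) follows from (A.3).

For part (b), note that $\mathrm{HR}_\gamma$ is unaffected by the deterministic terms and by nonsingular linear transformations of $\mathbf z$. As a functional of the path, it is positive and $\|\cdot\|_\gamma$-continuous wherever the detrended components are linearly independent. This is almost surely the case for $\mathbf W$.

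The extension on $[0,1/T]$ changes the standardized path by at most $CT^\gamma\max_t|\mathbf W_T(t/T)-\mathbf W_T((t-1)/T)|$ in $\|\cdot\|_\gamma$. This is $o_{\mathbb P}(1)$ when $\mathbf W_T\Rightarrow\mathbf W$ in that norm. Hence $\mathrm{HR}_\gamma$ has the same positive null limit along all these sequences. Choose $q>0$ such that this limit is at most $q$ with probability at most $\alpha$. The test is then $\gamma$-robust.

Under the local alternative, take $a$ proportional to $[1,-\beta']'$. Acceptance implies that the interpolated path of $u_t$ lies in $\{f:\|S\Pi f\|\ge q\|\Pi f\|_\gamma\}$. This set is a cone. It is closed in the uniform norm, because $\|\cdot\|_\gamma$ is lower semicontinuous. With $n=|c|\ge1$ and any $\epsilon>0$, the asymptotic type II error is therefore at most

$$\mathbb P(\|S\Pi J_n\|\ge q\epsilon)+\mathbb P(\|\Pi J_n\|_\gamma\le\epsilon).$$

The covariance operator of $S\Pi J_n$ has trace, and hence norm, at most $1/(2n^2)$. By Lemma A.1(a), the first term is at most $\exp\{(1-q^2\epsilon^2n^2)/2\}$.

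For the second term, consider the second differences

$$f(\tfrac iN)-2f(\tfrac{i-1/2}N)+f(\tfrac{i-1}N),\qquad i=1,\dots,N.$$

They are unchanged by $\Pi$ and bounded in absolute value by $2N^{-\gamma}\|\Pi f\|_\gamma$. Under Wiener measure they are independent centered normal variables with variance $1/N$. By Lemma A.1(b), the second term is at most $e^{n/2}(2\epsilon N^{1/2-\gamma})^N$.

Let $\kappa=1/(1-\gamma)$, and choose $N=\lceil n^\kappa\rceil$ and $\epsilon=N^{\gamma-1/2}/(2e)$. The second term is then at most $e^{n/2-N}\le e^{-n^\kappa/2}$. Moreover, $\epsilon^2n^2$ is at least a positive constant times $n^{2+\kappa(2\gamma-1)}=n^\kappa$. Both terms are thus bounded by $Ce^{-kn^\kappa}$. $\square$
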